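\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Pfa}{\mathcal P^{\mathrm{fa}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Lawless Equilibrium\footnote{``Law'' as in the distribution of a random variable.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
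\maketitle

\begin{abstract}
Three axioms characterize Nash equilibrium in finite games. I show that if a strategy is a finitely additive distribution over actions, they are incompatible with existence, already in bounded countable two-player games. If a strategy is instead a function of one private random draw, they are compatible with it: under one fixed finitely additive extension of Lebesgue measure, every bounded game with finitely many players and at most continuum many actions has an exact Nash equilibrium.
\end{abstract}

\section{Nash Beyond the Finite}

In finite games, Nash equilibrium is hard to avoid. \citet{BB2024} show that it is the only solution that is never empty and has three properties: duplicating an action changes nothing (\textit{consequentialism}); a profile that solves two games solves a coin flip between them (\textit{consistency}); and a dominant action is sometimes played (\textit{rationality}).

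Infinite games need not have equilibria. \citet{KPS2026} recover existence with finitely additive probabilities, and \citet{W2026} asks what any such recovery must cost. He finds that an always-nonempty equilibrium concept can ignore each strictly dominated action, but not the set of all of them. His obstruction is a ladder of actions, each better than the last by an ever smaller amount, which would trouble a lone decision maker too. A larger question remains. Does \textit{any} solution for all bounded games keep the properties that single out Nash equilibrium?

Not if a strategy is a distribution. I show that no solution in finitely additive mixed strategies is nonempty on every bounded countable two-player game and satisfies the three axioms. Nor does it help to give up additivity. For Whitmeyer's arbitrary evaluations, existence conflicts with two requirements: that a solution survive when players draw from their strategies several times, and that it ignore the actions that a single alternative beats by a fixed margin against almost all opposing play. One game delivers both results (Theorem~\ref{thm:no}). Its payoffs are Lipschitz, and its two orders of integration always agree.

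The answer changes if a strategy is a random variable. Give each player one private spin of a wheel marked by $[0,1]$, and let her use any function of the result, measurable or not. I construct a single finitely additive wheel, agreeing with Lebesgue measure wherever the latter is defined, on which every bounded game with finitely many players and at most continuum many actions has an exact Nash equilibrium (Theorem~\ref{thm:wheel}). Larger wheels handle larger action sets. The resulting solution satisfies all three axioms, and for each positive margin it ignores the entire set of actions dominated by that margin.

\section{Setup \& Preliminaries}

Write a game as $\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})$, with $A$ and $A_{-i}$ the usual products. The following is in force throughout.

\begin{assumption}
The player set is $I=\{1,\dots,n\}$ for some $n\geq1$, action sets are nonempty, and payoffs are bounded.
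\end{assumption}

Let $\mathcal G_c$ be the class of two-player games with finite or countably infinite action sets. Let $\Delta_f(X)$ be the set of finitely supported lotteries on $X$, and extend payoffs to these by taking expectations. An action $a_i$ is \textit{strictly dominated} if some $q\in\Delta_f(A_i)$ has $u_i(q,a_{-i})>u_i(a_i,a_{-i})$ for all $a_{-i}$. An \textit{$\varepsilon$-equilibrium} is a profile of finite lotteries at which no player gains more than $\varepsilon$ by switching to any action.

Following \citet{W2026}, but excluding the degenerate case, I call any nonconstant map $\Lambda\colon\ell^\infty(X)\to\R$ an \textit{evaluation} on $X$. A set $B\subseteq X$ is \textit{null} if $\Lambda(f)=\Lambda(g)$ whenever $f=g$ off $B$. Subsets and finite unions of null sets are null, and $X$ is not \citep[Lemma~2.4]{W2026}. A tuple of evaluations on the action sets has \textit{point-nullity} if each strictly dominated action is null. The \textit{image} of $\Lambda$ under $\phi\colon X\to Y$ is $f\mapsto\Lambda(f\circ\phi)$.

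A \textit{probability} is a positive linear evaluation $\mu$ with $\mu(\mathbf 1_X)=1$, so probabilities are only finitely additive unless I say otherwise. I write $\mu(B)$ for $\mu(\mathbf 1_B)$; a set $B$ is null exactly when $\mu(B)=0$. The set $\Pfa(X)$ of probabilities on $X$ is weak-* compact.

A \textit{solution correspondence} $S$ on a class of games assigns to each game a set of strategy profiles. It is \textit{universally nonempty} if none of these sets is empty. Strategies will be probabilities, evaluations, or, in Section~\ref{sec:wheel}, random variables. The axioms need only that a strategy has images and null sets.

\begin{definition}\label{def:axioms}
Given surjections $\phi_i\colon\widehat A_i\to A_i$, the \textit{blow-up} $\Gamma\circ\phi$ has action sets $\widehat A_i$ and payoffs $u_i\circ\phi$. A solution correspondence $S$ satisfies
\begin{itemize}[noitemsep]
\item \textit{consequentialism} if a profile belongs to $S(\Gamma\circ\phi)$ exactly when its image under $\phi$ belongs to $S(\Gamma)$;
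\item \textit{consistency} if $S(\Gamma)\cap S(\Gamma')\subseteq S(\lambda\Gamma+(1-\lambda)\Gamma')$ for all $\lambda\in[0,1]$ and all $\Gamma,\Gamma'$ with the same action sets, the combination being taken payoff by payoff; and
\item \textit{rationality} if $\{b\}$ is non-null for player $i$ in every solution whenever there is $\delta>0$ with $u_i(b,a_{-i})\geq u_i(a_i,a_{-i})+\delta$ for all $a_i\neq b$ and all $a_{-i}$.
\end{itemize}
\end{definition}

\begin{theorem}[\citealp{BB2024}, Theorem~1]\label{thm:BB}
Fix the number of players, and consider the games whose action sets are finite subsets of a given infinite set. The only universally nonempty solution correspondence in probabilities on this class that satisfies consequentialism, consistency, and rationality assigns to each game the set of all its Nash equilibria.
\end{theorem}

For arbitrary evaluations I use two other requirements, both stated through null sets alone. The first concerns dominance.

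\begin{definition}\label{def:delta}
Let $\delta>0$. A pair of evaluations has \textit{$\delta$-nullity} for a two-player game if, for $\{i,j\}=\{1,2\}$, a set $B\subseteq A_i$ is null whenever there are $b\in A_i$ and a null set $N\subseteq A_j$ with
\[
u_i(b,a_j)\geq u_i(a_i,a_j)+\delta\qquad\text{for all }a_i\in B\text{ and }a_j\notin N.
\]
A correspondence satisfies $\delta$-nullity if all of its solutions have it.
\end{definition}

The second says that a strategy can be used more than once. Let $\Gamma^{(k)}$ be the game in which each of two players submits a list of $k$ actions, and a fair die picks one entry from each list. Its action sets are $A_i^k$, and its payoffs are $k^{-2}\sum_{r,s}u_i(a_1^r,a_2^s)$.

\begin{definition}\label{def:redraw}
An evaluation on $X^k$ is a \textit{$k$-fold redraw} of an evaluation $\Lambda$ on $X$ if, under it,
\begin{enumerate}[label=(R\arabic*),noitemsep]
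\item every product $B_1\times\dots\times B_k$ of $\Lambda$-non-null sets is non-null; and
\item for each $r\leq k$ and each family of $\Lambda$-null sets $N(x^1,\dots,x^{r-1})$, the set $\{x\in X^k\colon x^r\in N(x^1,\dots,x^{r-1})\}$ is null.
\end{enumerate}
A correspondence $S$ \textit{survives redraws} if, whenever $(\Lambda_1,\Lambda_2)\in S(\Gamma)$ and $k\geq1$, the set $S(\Gamma^{(k)})$ contains some pair of $k$-fold redraws of $\Lambda_1$ and $\Lambda_2$.
\end{definition}

Thus, what can happen on each draw can happen jointly, and earlier draws do not help to place a later one in a null set. On $\mathcal G_c$, ordinary countably additive Nash equilibrium survives redraws and has $\delta$-nullity for every $\delta>0$.

Redraws exist well beyond the additive case. Call $\Lambda$ \textit{cardinal} if $\inf f\leq\Lambda(f)\leq\sup f$ and $\Lambda(\alpha f+\beta)=\alpha\Lambda(f)+\beta$ for all $\alpha\geq0$ and $\beta\in\R$. Probabilities, Choquet integrals, and maxmin expectations are cardinal. For cardinal $\Lambda$ and $\Lambda'$, set
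\[
(\Lambda\otimes\Lambda')(f)\coloneqq\Lambda\bigl(x\mapsto\Lambda'(f(x,\cdot))\bigr).
\]
This evaluation is cardinal, has marginals $\Lambda$ and $\Lambda'$, and is a probability if both factors are. Let $\Lambda^{\otimes1}\coloneqq\Lambda$ and $\Lambda^{\otimes k}\coloneqq\Lambda\otimes\Lambda^{\otimes(k-1)}$.

\begin{lemma}\label{lem:iterate}
If $\Lambda$ is cardinal, $\Lambda^{\otimes k}$ is a $k$-fold redraw of $\Lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:iterate}]
For (R2), take two functions that agree off the set in question, and evaluate out the coordinates after $r$. For each $(x^1,\dots,x^{r-1})$, the resulting functions of $x^r$ agree off a null set. Evaluating out $x^r$ makes them equal.

For (R1), induct on $k$. Since $B'\coloneqq B_2\times\dots\times B_k$ is non-null, some $f_0,f_1$ agree off $B'$ and have different values under $\Lambda^{\otimes(k-1)}$. After relabeling and rescaling, these values are $0$ and $1$. Likewise, some $g,g'$ agree off $B_1$ and have $\Lambda(g)\neq\Lambda(g')$. Replacing a suitable one of them by $\max\{g,g'\}$, assume $g\leq g'$. For $e\in\{0,1\}$, put $F_e(x,y)\coloneqq g(x)+(g'(x)-g(x))f_e(y)$. Then $F_0=F_1$ off $B_1\times B'$, while $\Lambda^{\otimes k}(F_0)=\Lambda(g)\neq\Lambda(g')=\Lambda^{\otimes k}(F_1)$.
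\end{proof}

The game $\Gamma^{(k)}$ is the average of $k^2$ blow-ups of $\Gamma$. Hence, if strategies range over any class of cardinal evaluations closed under images and $\otimes$, consequentialism and consistency imply survival of redraws.

\section{The Trouble With Laws}\label{sec:laws}

I identify a class of games in which either set of requirements forces ordinary approximate equilibria to exist. One game in the class has none.

\begin{definition}
A two-player game is \textit{bilinear} if there are a real Hilbert space $H$, bounded maps $p_i\colon A_i\to H$, and bounded bilinear forms $U_i$ on $H\times H$ with $u_i(a_1,a_2)=U_i(p_1(a_1),p_2(a_2))$ for $i\in\{1,2\}$.
\end{definition}

For a map $p$ into $H$ and a list $x=(x^1,\dots,x^k)$, write $\bar p(x)\coloneqq k^{-1}\sum_rp(x^r)$. If $\Gamma$ is bilinear, the payoffs of $\Gamma^{(k)}$ are $U_i(\bar p_1(a_1),\bar p_2(a_2))$.

\citet{BS1983} prove that the closed unit ball of any infinite-dimensional normed space has a Lipschitz self-map $f$ with $d\coloneqq\inf_x\lVert x-f(x)\rVert>0$. Fix such a map for $\ell^2$, with Lipschitz constant $L$. Let $\Gamma^\circ$ be the game in which both players choose from a countable dense subset of the ball, with payoffs
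\[
u_1(x,y)\coloneqq1-\tfrac14\lVert x-y\rVert^2
\qquad\text{and}\qquad
u_2(x,y)\coloneqq1-\tfrac14\lVert y-f(x)\rVert^2.
\]
These lie in $[0,1]$. Set $\varepsilon^\circ\coloneqq d^2/(4(1+L)^2)$.

\begin{lemma}\label{lem:game}
The game $\Gamma^\circ$ is bilinear and has no $\varepsilon$-equilibrium for $\varepsilon<\varepsilon^\circ$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
For bilinearity, expand the squares and take
\[
p_1(x)=p_2(x)=\bigl(x,f(x),\lVert x\rVert^2,\lVert f(x)\rVert^2,1\bigr)\in\ell^2\oplus\ell^2\oplus\R^3.
\]
At an $\varepsilon$-equilibrium, let $\bar y\coloneqq\mathbb E\,y$ and $\bar w\coloneqq\mathbb E f(x)$. Both lie in the ball. Player $1$'s payoff from $x$ is a constant minus $\lVert x-\bar y\rVert^2/4$, and her actions are dense, so $\mathbb E\lVert x-\bar y\rVert^2\leq4\varepsilon$. Similarly, $\mathbb E\lVert y-\bar w\rVert^2\leq4\varepsilon$. Therefore,
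\[
d\leq\lVert\bar y-f(\bar y)\rVert\leq\lVert\bar y-\bar w\rVert+L\,\mathbb E\lVert x-\bar y\rVert\leq2(1+L)\sqrt\varepsilon.\qedhere
\]
\end{proof}

I begin with probabilities. The idea is to use blow-ups and averages to turn any failure to best respond into a dominant action that is never played.

\begin{proposition}\label{prop:prob}
Let $S$ be a universally nonempty solution correspondence in probabilities on $\mathcal G_c$ that satisfies consequentialism, consistency, and rationality. Then every bilinear $\Gamma\in\mathcal G_c$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:prob}]
Take $(\mu,\nu)\in S(\Gamma)$, and let $M$ bound $\lVert p_1\rVert$ and $\lVert p_2\rVert$. By the Riesz representation theorem, there are $z_1,z_2\in H$ with $\ip v{z_1}=\mu(\ip v{p_1(\cdot)})$ and $\ip v{z_2}=\nu(\ip v{p_2(\cdot)})$ for all $v\in H$. By separation, $z_i$ lies in the norm closure of $\conv p_i(A_i)$.

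Put $g(a)\coloneqq U_1(p_1(a),z_2)$ and $g^*\coloneqq\sup g$. I claim that $U_1(z_1,z_2)=\mu(g)$ equals $g^*$. Given this claim and its analog for player $2$, finite lotteries under which the means of $p_1$ and $p_2$ are close enough to $z_1$ and $z_2$ form an $\varepsilon$-equilibrium.

Suppose that $\mu(g)<g^*$. Then, for some $\gamma>0$, the set $B\coloneqq\{g\leq g^*-\gamma\}$ has $\mu(B)>0$. Choose an integer $m\geq2$ with $1/m\leq\mu(B)$, and let $\mu'$ be $\mu$ conditioned on $B$. Since $\mu-\mu'/m$ is positive, $\mu=\frac1m\mu'+(1-\frac1m)\mu''$ for a probability $\mu''$. Choose $b\in A_1$ with $g(b)>g^*-\gamma/(2m)$, and note that $b\notin B$.

\textit{Step 1: Blow up and average.} Let $\mathbf b\coloneqq(b,\dots,b)\in A_1^m$ and
\[
\widehat A_1\coloneqq\{\mathbf b\}\cup\{a\in A_1^m\colon a^r\in B\text{ for some }r\}.
\]
Let $\widehat\mu$ be the average, over $r\leq m$, of the $\otimes$-product that has $\mu'$ in position $r$ and $\mu''$ elsewhere. It gives probability one to $\widehat A_1\setminus\{\mathbf b\}$, so I regard it as a probability on $\widehat A_1$. Each of its $m$ marginals is $\mu$. For an integer $k$ to be chosen, let $\widehat A_2\coloneqq A_2^k$ and $\widehat\nu\coloneqq\nu^{\otimes k}$.

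Every coordinate projection maps $\widehat A_i$ onto $A_i$. By consequentialism, $(\widehat\mu,\widehat\nu)$ solves each of the $mk$ corresponding blow-ups. By repeated use of consistency, it solves their average $\widehat\Gamma$, whose payoffs are $\widehat u_i(a,c)=U_i(\bar p_1(a),\bar p_2(c))$.

\textit{Step 2: The action $\mathbf b$ is nearly dominant.} Set $\kappa\coloneqq\gamma/(6m)$. Every $a\neq\mathbf b$ has an entry in $B$, so
\[
U_1(\bar p_1(\mathbf b)-\bar p_1(a),z_2)\geq g(b)-g^*+\gamma/m>3\kappa.
\]
Hence there is $\rho>0$, independent of $k$, such that $\widehat u_1(\mathbf b,c)-\widehat u_1(a,c)\geq2\kappa$ for all $a\neq\mathbf b$ and all $c$ outside
\[
E\coloneqq\{c\in\widehat A_2\colon\lVert\bar p_2(c)-z_2\rVert>\rho\}.
\]
For $r<s$, the function $\ip{p_2(c^r)-z_2}{p_2(c^s)-z_2}$ has $\widehat\nu$-value zero, as one sees by evaluating out $c^s$. Expanding the square gives $\widehat\nu(\lVert\bar p_2-z_2\rVert^2)\leq4M^2/k$, so $\theta\coloneqq\widehat\nu(E)\leq4M^2/(k\rho^2)$. Let $C\coloneqq2\lVert u_1\rVert_\infty+2\kappa$, and choose $k$ so that $C\theta\leq\kappa$.

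\textit{Step 3: Insure $\mathbf b$ against $E$.} Let $W$ be the game on $\widehat A_1\times\widehat A_2$ in which player $1$ receives $C(\mathbf 1_E(c)-\theta)$ at $(\mathbf b,c)$, and all other payoffs of both players are zero. It is a blow-up of a game with two rows and at most two columns. The image of $(\widehat\mu,\widehat\nu)$ is a Nash equilibrium of that game, since every action earns zero. By Theorem~\ref{thm:BB} and consequentialism, $(\widehat\mu,\widehat\nu)\in S(W)$. By consistency, it solves $\frac12\widehat\Gamma+\frac12W$.

In this last game, $\mathbf b$ beats every other action by at least $(2\kappa-C\theta)/2\geq\kappa/2$, both on and off $E$. Yet $\widehat\mu(\{\mathbf b\})=0$, contradicting rationality.
\end{proof}

An arbitrary evaluation has no mean and no variance. Its null sets nonetheless obey a law of large numbers, in which a convex set takes the place of the mean.

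Let $\Lambda$ be an evaluation on $X$, and let $p\colon X\to H$ satisfy $\lVert p\rVert\leq M$, with $M>0$. For non-null $V\subseteq X$, define
\[
K(V)\coloneqq\bigcap_{N\text{ null}}\overline{\conv}\,p(V\setminus N)
\qquad\text{and}\qquad
h_V(v)\coloneqq\max_{z\in K(V)}\ip vz.
\]
The sets being intersected are nonempty, convex, weakly compact, and directed downward. So $K(V)$ is a nonempty, convex, weakly compact subset of $K(X)$. Moreover,
\[
h_V(v)=\inf_{N\text{ null}}\ \sup_{x\in V\setminus N}\ip v{p(x)}.
\]
Here ``$\leq$'' is immediate. For ``$\geq$,'' each set being intersected contains a point at which $\ip v\cdot$ is at least the right-hand side, and by compactness so does $K(V)$. Consequently, for every $\theta>0$,
\begin{equation}\label{eq:ess}
\begin{aligned}
&\{x\in V\colon\ip v{p(x)}>h_V(v)+\theta\}\text{ is null, and}\\
&\{x\in V\colon\ip v{p(x)}>h_V(v)-\theta\}\text{ is non-null.}
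\end{aligned}
\tag{E}
\end{equation}

\begin{lemma}\label{lem:lln}
Fix $z\in K(X)$ and $\eta>0$. For all large $k$, under any $k$-fold redraw of $\Lambda$,
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\{x\in X^k\colon\dist(\bar p(x),K(X))>\eta\}$ is null; and
\item $\{x\in X^k\colon\lVert\bar p(x)-z\rVert\leq\eta\}$ is non-null.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
\textit{Step 1: Averages approach $K(V)$.} Fix a non-null $V$ and a block of $m$ consecutive coordinates, written $y^1,\dots,y^m$. For each $e\in H$, select a maximizer $\zeta(e)$ of $\ip e\cdot$ on $K(V)$. Define
\[
e_0\coloneqq0\qquad\text{and}\qquad e_r\coloneqq e_{r-1}+p(y^r)-\zeta(e_{r-1}).
\]
As $e_{r-1}$ depends only on earlier coordinates, \eqref{eq:ess} and (R2) show that the lists with $y^r\in V$ and $\ip{e_{r-1}}{p(y^r)-\zeta(e_{r-1})}>M^2$ form a null set. Take a list that is outside these $m$ null sets and whose block lies in $V^m$. Then $\lVert e_r\rVert^2\leq\lVert e_{r-1}\rVert^2+2M^2+4M^2$ for each $r$. Since $K(V)$ is convex,
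\begin{equation}\label{eq:block}
\dist\Bigl(\frac1m\sum_{r=1}^mp(y^r),K(V)\Bigr)\leq\frac{\lVert e_m\rVert}m\leq M\sqrt{6/m}.\tag{A}
\end{equation}
Taking $V=X$ and $m=k$ proves (a).

\textit{Step 2: Small sets generate $K(X)$.} Let $G$ be the union of those $K(V)$ whose diameter is at most $\eta/3$. I claim that $K(X)=\overline{\conv}\,G$. If not, separation gives $v\in H$ and $\gamma>0$ with $\ip vc\leq h_X(v)-\gamma$ for all $c\in G$. (If $G$ is empty, any $v$ and $\gamma$ will do.)

Choose $\theta\in(0,1)$ with $2\sqrt{2\theta}\leq\eta/3$ and $\lVert v\rVert\sqrt{2\theta}<\gamma/2$. Let $t\coloneqq2(M^2+1)/\gamma$ and $\psi(c)\coloneqq\lVert c\rVert^2+t\ip vc$. Pick $c\in K(X)$ with $\psi(c)>\sup_{K(X)}\psi-\theta$. That supremum is at least $th_X(v)$, so $\ip vc>h_X(v)-\gamma/2$.

Put $w\coloneqq2c+tv$ and $V\coloneqq\{x\colon\ip w{p(x)}>\ip wc-\theta\}$. Since $\ip wc\leq h_X(w)$, the set $V$ is non-null by \eqref{eq:ess}. Every $c'\in K(V)$ has $\ip w{c'-c}\geq-\theta$, and hence
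\[
\lVert c'-c\rVert^2=\psi(c')-\psi(c)-\ip w{c'-c}\leq2\theta.
\]
Thus $K(V)\subseteq G$, and yet $\ip v{c'}>h_X(v)-\gamma$ for $c'\in K(V)$. This contradiction proves the claim.

\textit{Step 3: Averages reach $z$.} By Step 2, $z$ is within $\eta/3$ of a finite convex combination $\sum_l\lambda_lz_l$, where $\lambda_l>0$, $z_l\in K(V_l)$, and each $K(V_l)$ has diameter at most $\eta/3$. Split the $k$ coordinates into consecutive blocks of sizes $k_l$, with $k_l/k\to\lambda_l$. By (R1), the product $\prod_lV_l^{k_l}$ is non-null. It remains so after the finitely many null sets from Step 1 are removed. On what is left, \eqref{eq:block} puts the average over block $l$ within $\eta/3+M\sqrt{6/k_l}$ of $z_l$. So $\lVert\bar p(x)-z\rVert\leq2\eta/3+o(1)$ uniformly there, which proves (b).
\end{proof}

\begin{proposition}\label{prop:eval}
Let $\Gamma$ be bilinear, let $\Lambda_i$ be an evaluation on $A_i$ for $i\in\{1,2\}$, and let $\delta>0$. Suppose that, for every $k$, some pair of $k$-fold redraws of $\Lambda_1$ and $\Lambda_2$ has $\delta$-nullity for $\Gamma^{(k)}$. Then $\Gamma$ has an $\varepsilon$-equilibrium for every $\varepsilon>\delta$.
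\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Let $Q_i\coloneqq\conv p_i(A_i)$, and let $K_i$ be the set $K(A_i)$ formed from $\Lambda_i$ and $p_i$. I first show that
\begin{equation}\label{eq:undominated}
\min_{c\in K_2}U_1(q-z,c)\leq\delta\qquad\text{for all }q\in Q_1\text{ and }z\in K_1.\tag{U}
\end{equation}
If this fails at $(q,z)$, there is $\eta>0$ such that $U_1(q'-z',c')\geq\delta$ whenever $\lVert q'-q\rVert$, $\lVert z'-z\rVert$, and $\dist(c',K_2)$ are at most $\eta$. For large $k$, some list $b\in A_1^k$ has $\lVert\bar p_1(b)-q\rVert\leq\eta$. Also, by Lemma~\ref{lem:lln}, for large $k$ the set $B\coloneqq\{\lVert\bar p_1-z\rVert\leq\eta\}$ is non-null and the set $N\coloneqq\{\dist(\bar p_2,K_2)>\eta\}$ is null. Against every list outside $N$, the list $b$ beats every list in $B$ by at least $\delta$. This contradicts $\delta$-nullity.

The minimax theorem of \citet{Fan1953} permits exchanging a supremum over a convex set with a minimum over a compact convex set, for a function that is affine in each variable and continuous in the second. Apply it to $U_1$ on $(Q_1-K_1)\times K_2$, with the weak topology on $K_2$. By \eqref{eq:undominated}, there is $z_2\in K_2$ with
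\[
U_1(q,z_2)\leq U_1(z,z_2)+\delta\qquad\text{for all }q\in Q_1\text{ and }z\in K_1.
\]
Symmetrically, there is $z_1\in K_1$ with
\[
U_2(z_1,q)\leq U_2(z_1,z)+\delta\qquad\text{for all }q\in Q_2\text{ and }z\in K_2.
\]
Set $z=z_1$ in the first inequality and $z=z_2$ in the second. Each $z_i$ lies in the norm closure of the bounded set $Q_i$. Therefore, finite lotteries under which the means of $p_1$ and $p_2$ are close enough to $z_1$ and $z_2$ form an $\varepsilon$-equilibrium.
\end{proof}

\begin{theorem}\label{thm:no}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item No solution correspondence in finitely additive probabilities on $\mathcal G_c$ is universally nonempty and satisfies consequentialism, consistency, and rationality.
\item Fix any $\delta\in(0,\varepsilon^\circ)$. No solution correspondence in evaluations, on the games in $\mathcal G_c$ with payoffs in $[0,1]$, is universally nonempty, survives redraws, and satisfies $\delta$-nullity.
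\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Such a correspondence would give $\Gamma^\circ$ an $\varepsilon$-equilibrium for some $\varepsilon<\varepsilon^\circ$, by Proposition~\ref{prop:prob} in case (i) and by Proposition~\ref{prop:eval} in case (ii). Lemma~\ref{lem:game} rules this out.
\end{proof}

Both impossibilities pass to any larger class of games. Each requirement in (ii) is needed. Countably additive Nash equilibrium lacks only nonemptiness. The correspondence that returns every pair of probabilities lacks only $\delta$-nullity. Whitmeyer's point-null solution, which consists of the marginals of weak-* limits of equilibria of ever larger finite restrictions, lacks only survival of redraws.\footnote{It is universally nonempty by \citet[Theorem~4.7]{W2026}. To see that it has $\delta$-nullity, take $b$, $B$, and $N$ as in Definition~\ref{def:delta}. Along the approximating net, $b$ is eventually available and the opponent's probability of $N$ tends to zero. So, eventually, no action in $B$ is a best response.}

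\section{A Wheel for All Games}\label{sec:wheel}

So far, a strategy has recorded only how a player's own action is distributed or evaluated. I now let it record how the action is produced. The randomizing device is fixed before the game is chosen and is the same for all players.

\begin{definition}
A \textit{wheel} on a set $\Omega$ is a sequence $P=(P_n)_{n\geq1}$, with $P_n\in\Pfa(\Omega^n)$, for which there is a net $(\mu^\alpha)$ in $\Delta_f(\Omega)$ such that $(\mu^\alpha)^{\otimes n}\to P_n$ weak-* for every $n$.
\end{definition}

A wheel is a limit of independent, identically distributed finite lotteries. In particular, $P_n$ is symmetric, and $P_n(fg)=P_n(f)P_n(g)$ whenever the bounded functions $f$ and $g$ depend on disjoint sets of coordinates.

Player $i$ privately observes the spin $\omega_i$. A \textit{strategy} is any map $s_i\colon\Omega\to A_i$, and its image under $\phi_i$ is $\phi_i\circ s_i$. Its \textit{law} is the image of $P_1$ under $s_i$, and its null sets are those of its law. A \textit{deviation} is any map $t\colon\Omega\to\Delta_f(A_i)$, so a deviator may use any strategy and may randomize further.

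\begin{definition}
Let $S^P(\Gamma)$ be the set of strategy profiles $s$ such that, for every player $i$ and every deviation $t$,
\[
P_n\bigl(\omega\mapsto u_i(t(\omega_i),s_{-i}(\omega_{-i}))-u_i(s_i(\omega_i),s_{-i}(\omega_{-i}))\bigr)\leq0,
\]
where $s_{-i}(\omega_{-i})\coloneqq(s_j(\omega_j))_{j\neq i}$. These are the \textit{Nash equilibria of $\Gamma$ on $P$}. I call the left-hand side the \textit{gain} from $t$.
\end{definition}

In a finite game, independence implies that $s\in S^P(\Gamma)$ exactly when the laws of $s$ form an ordinary Nash equilibrium.

\begin{proposition}\label{prop:wheel}
For any wheel $P$, the correspondence $S^P$ satisfies consequentialism, consistency, and rationality. Moreover, let $s\in S^P(\Gamma)$, let $\delta>0$, and let $N\subseteq A_{-i}$ have probability zero under $s_{-i}$. Then the set
\[
B\coloneqq\{a_i\colon\text{some }q\in\Delta_f(A_i)\text{ has }u_i(q,\cdot)\geq u_i(a_i,\cdot)+\delta\text{ off }N\}
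\]
is null for $s_i$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:wheel}]
A deviation from a profile in $\Gamma\circ\phi$ has the same gain as its image has from the image profile in $\Gamma$. As $\phi_i$ is onto, every deviation in $\Gamma$ is such an image. This gives consequentialism. Gains are linear in payoffs, which gives consistency.

For each $a_i\in B$, choose a lottery $q_{a_i}$ as in the definition of $B$. Let $t(\omega_i)$ be $q_{s_i(\omega_i)}$ if $s_i(\omega_i)\in B$, and $s_i(\omega_i)$ otherwise. The gain from $t$ is at least $\delta P_1(s_i\in B)$, so $B$ is null. Rationality follows on taking $N=\emptyset$.
\end{proof}

By induction, equilibria on a wheel also ignore everything removed in any finite number of rounds of deleting actions dominated by a margin $\delta>0$. Whitmeyer's impossibility shows that the margin cannot be dropped.

What remains is existence. I proceed in reverse: I first write down the equilibrium strategies of all games, and then find a wheel that makes them equilibria.

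Fix an infinite set $\Omega$. A \textit{role} is a pair $r=(\Gamma,i)$, where $\Gamma$ is a game whose action sets are subsets of $\Omega$ and $i$ is one of its players. Write $A_r$ and $u_r$ for that player's action set and payoff. Let $\Leb$ denote Lebesgue measure in any dimension.

\begin{lemma}\label{lem:family}
There are maps $s_r\colon\Omega\to A_r$, one for each role, such that for every finite set $R$ of roles and every $z\in\prod_{r\in R}A_r$, the cell
\[
\Omega_z\coloneqq\{\omega\colon s_r(\omega)=z_r\text{ for all }r\in R\}
\]
is nonempty. If $\Omega=[0,1]$, the maps can be chosen so that every cell has outer Lebesgue measure one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
There are at most $2^{|\Omega|}$ roles, so assign distinct sets $J_r\subseteq\Omega$ to them. Let $\Theta$ be the set of pairs $(F,g)$, where $F\subseteq\Omega$ is finite and $g$ maps the subsets of $F$ into $\Omega$. Then $|\Theta|=|\Omega|$, so there is a surjection $\pi\colon\Omega\to\Theta$. The interval $[0,1]$ can be partitioned into continuum many sets of outer measure one \citep{LS1917}. If $\Omega=[0,1]$, let these be the fibers of $\pi$.

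When $\pi(\omega)=(F,g)$, let $s_r(\omega)$ be $g(J_r\cap F)$ if this lies in $A_r$, and a fixed element of $A_r$ otherwise. Given $R$ and $z$, choose $F$ so that the sets $J_r\cap F$, $r\in R$, are distinct, and choose $g$ with $g(J_r\cap F)=z_r$. Then $\Omega_z$ contains the fiber over $(F,g)$.
\end{proof}

The next lemma is needed only for agreement with Lebesgue measure. Fix $\varepsilon>0$ and a finite collection $\mathcal E$ of Borel sets, each contained in some cube $[0,1]^n$. Call a finite family of countably additive Borel probabilities on $[0,1]$ \textit{accurate} if it contains $\Leb$ and
\[
|(\rho_1\otimes\dots\otimes\rho_n)(E)-\Leb(E)|<\varepsilon
\]
for every $E\in\mathcal E$, say $E\subseteq[0,1]^n$, and all $\rho_1,\dots,\rho_n$ in the family, repetitions allowed. The family $\{\Leb\}$ is accurate.

\begin{lemma}\label{lem:sample}
If $Y\subseteq[0,1]$ has outer measure one, any accurate family remains accurate when a suitable $\rho\in\Delta_f(Y)$ is added to it.
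\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\rho$ be the empirical distribution of $m$ independent uniform points $\xi_1,\dots,\xi_m$. Consider a product that has $\rho$ in $e$ positions and old members of the family elsewhere. Its value on $E$ is
\[
m^{-e}\sum_{j_1,\dots,j_e}h(\xi_{j_1},\dots,\xi_{j_e})
\]
for a Borel function $h$ with values in $[0,1]$. The mean of this quantity is $\int h\,d\Leb+O(1/m)$. Its variance is $O(1/m)$, since terms with disjoint index sets are independent. It therefore converges in probability to $\int h\,d\Leb$. That is the value of the product with $\Leb$ in place of $\rho$, which differs from $\Leb(E)$ by less than $\varepsilon$.

There are finitely many products and sets to consider. So, for large $m$, the samples that preserve accuracy form a Borel subset of $[0,1]^m$ of positive measure. This subset meets $Y^m$: as $Y$ meets every Borel set of positive measure, Fubini's theorem lets one choose the coordinates in $Y$ one at a time, keeping a section of positive measure at each step.
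\end{proof}

I now show that finitely many equilibrium conditions, drawn from any games, can be met approximately by one finite lottery.

\begin{lemma}\label{lem:finite}
Let $R$ consist of all the roles of finitely many games. Fix a finite nonempty set $T$ of deviations, each attached to a role $r(t)\in R$; a finite set $D_r$ of strictly dominated actions for each $r\in R$; and $\varepsilon>0$. If $\Omega=[0,1]$, also fix $\mathcal E$ as above. Then there is $\mu\in\Delta_f(\Omega)$ such that, when spins are drawn independently from $\mu$ and each role $r$ uses $s_r$,
\begin{enumerate}[label=(\alph*),noitemsep]
\item the gain from each $t\in T$ is at most $\varepsilon$;
\item $\mu(s_r\in D_r)=0$ for each $r\in R$; and
\item if $\Omega=[0,1]$, then $|\mu^{\otimes n}(E)-\Leb(E)|<\varepsilon$ for each $E\subseteq[0,1]^n$ in $\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
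\textit{Step 1: Remove $D_r$.} Choose a strictly dominating finite lottery $q_a$ for each $a\in D_r$, and process the elements of $D_r$ in turn. At $a$'s turn, $q_a(a)<1$, and conditioning $q_a$ on avoiding $a$ preserves strict dominance. Do so, and substitute the result for $a$ in the other lotteries. At the end, each $a\in D_r$ is strictly dominated by a lottery on $A_r\setminus D_r$; in particular, that set is nonempty. Substituting these lotteries into a deviation can only raise its gain. I therefore assume that each $t\in T$ takes values in $\Delta_f(A_{r(t)}\setminus D_{r(t)})$.

\textit{Step 2: Treat deviations as transitions.} Let $Z\coloneqq\prod_{r\in R}(A_r\setminus D_r)$ and $C\coloneqq\sum_{r\in R}\lVert u_r\rVert_\infty$. Choose an integer $m\geq1$ with $2C/m\leq\varepsilon$, and a point $z^0\in Z$.

Once a lottery $\rho_z\in\Delta_f(\Omega_z)$ has been chosen, define $Q_t(z)\in\Delta_f(Z)$ as follows: draw $\omega$ from $\rho_z$, draw an action from $t(\omega)$, and write that action over coordinate $r(t)$ of $z$. Start from $Z_0\coloneqq\{z^0\}$. For $l=0,\dots,m-1$, choose $\rho_z$ for each $z\in Z_l$ that does not yet have one, and let $Z_{l+1}$ be the union of $Z_l$ with the supports of all $Q_t(z)$, for $t\in T$ and $z\in Z_l$. Each $Z_l$ is finite. If $\Omega=[0,1]$, use Lemma~\ref{lem:sample} at each choice, so that $\Leb$ and the $\rho_z$ form an accurate family.

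For weights $\lambda\in\Delta_f(T)$, let $\sigma^l_\lambda$ be the distribution after $l\leq m$ steps of the Markov chain that starts at $z^0$ and has transition $\sum_t\lambda_tQ_t$. Set
\[
\sigma_\lambda\coloneqq\frac1m\sum_{l=0}^{m-1}\sigma_\lambda^l
\qquad\text{and}\qquad
\mu_\lambda\coloneqq\sum_{z\in Z_{m-1}}\sigma_\lambda(z)\rho_z.
\]
Every $\mu_\lambda$ satisfies (b). It satisfies (c) because $\mu_\lambda^{\otimes n}$ is a convex combination of products of the $\rho_z$.

\textit{Step 3: Choose the weights.} Let $G_t(\lambda)$ be the gain from $t$ when spins are drawn from $\mu_\lambda$. It is a polynomial in $\lambda$. Let $v_r^\lambda(a)$ be role $r$'s expected payoff from action $a$ when the other players in her game use their assigned strategies on such spins. Put $V_\lambda(z)\coloneqq\sum_{r\in R}v_r^\lambda(z_r)$, so that $|V_\lambda|\leq C$.

On $\Omega_z$, role $r(t)$ plays $z_{r(t)}$, and $Q_t$ changes only that coordinate. Since spins are independent,
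\[
G_t(\lambda)=\sum_z\sigma_\lambda(z)\bigl[Q_t(z)(V_\lambda)-V_\lambda(z)\bigr],
\]
where a lottery applied to $V_\lambda$ denotes its expectation. Averaging with weights $\lambda$, the sum over steps telescopes:
\[
\sum_{t\in T}\lambda_tG_t(\lambda)=\frac{\sigma_\lambda^m(V_\lambda)-\sigma_\lambda^0(V_\lambda)}m\leq\frac{2C}m\leq\varepsilon.
\]
The correspondence that sends $\lambda$ to the set of lotteries on the maximizers of $t\mapsto G_t(\lambda)$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\lambda^*$. There, $\max_tG_t(\lambda^*)=\sum_t\lambda_t^*G_t(\lambda^*)\leq\varepsilon$. Take $\mu=\mu_{\lambda^*}$.
\end{proof}

\begin{theorem}\label{thm:wheel}
On every infinite set $\Omega$ there is a wheel $P$ with the following property. Every bounded game with finitely many players, each having at most $|\Omega|$ actions, has a Nash equilibrium on $P$ whose laws have point-nullity. If $\Omega=[0,1]$, the wheel can be chosen so that $P_n$ extends Lebesgue measure on $[0,1]^n$ for every $n$.
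\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wheel}]
Fix the maps of Lemma~\ref{lem:family}. Order the data $\alpha=(R,T,(D_r)_{r\in R},\mathcal E,\varepsilon)$ of Lemma~\ref{lem:finite} by letting the finite sets grow and $\varepsilon$ shrink. This is a directed set. For each $\alpha$, take a lottery $\mu^\alpha$ from that lemma. The product $\prod_n\Pfa(\Omega^n)$ is compact, so along a subnet, $(\mu^\alpha)^{\otimes n}$ converges to some $P_n$ for every $n$. This defines a wheel.

Take a game $\Gamma$ as in the statement. After relabeling, its action sets are subsets of $\Omega$. Consider the profile $(s_{(\Gamma,i)})_{i\in I}$. Any given deviation eventually belongs to $T$. Its gain is the expectation of a fixed bounded function on $\Omega^n$, and $\varepsilon\to0$ along the subnet. By (a), its gain under $P_n$ is at most zero. So the profile belongs to $S^P(\Gamma)$. Any given strictly dominated action eventually belongs to the relevant $D_r$, and (b) gives point-nullity.

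If $\Omega=[0,1]$, (c) shows in the same way that $P_n=\Leb$ on Borel sets. Every Lebesgue measurable set lies between two Borel sets of equal measure, so the equality extends to those sets too.
\end{proof}

\begin{corollary}\label{cor:boundary}
Let $\Omega$ be infinite, and consider the bounded games with finitely many players, each having at most $|\Omega|$ actions. On this class, universal nonemptiness, consequentialism, consistency, and rationality are incompatible if strategies are finitely additive probabilities. They are compatible if strategies are functions of one spin of a suitable wheel on $\Omega$. In the second case, one can also require that, for every $\delta>0$, every solution ignore the whole set of actions that finite lotteries dominate by margin $\delta$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
The class contains $\mathcal G_c$, so the first claim follows from Theorem~\ref{thm:no}. The others follow from Theorem~\ref{thm:wheel} and Proposition~\ref{prop:wheel}.
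\end{proof}

\section{Discussion}

Work on finitely additive play has mostly treated the failure of Fubini's theorem as the thing to be repaired. Some papers choose a payoff when the two orders of integration disagree; others alter the equilibrium condition or restrict the game.\footnote{\citet{Y1970} and \citet{SS1996} choose payoffs in zero-sum games. \citet{FVZ2021} compare upper and lower integrals, \citet{M2023} asks that play concentrate on near-best responses, and \citet{CS2013} study games on groups.} Theorem~\ref{thm:no} shows that no repair whose output is a profile of distributions can keep both existence and the three axioms. The order of integration is not even the difficulty, since in a bilinear game both orders give $U_i(z_1,z_2)$, with $z_1,z_2$ the means of $p_1,p_2$.

The closest antecedent is \citet{W2026}, from whom I take evaluations, null sets, and the plan of quantifying over all solution correspondences. His impossibility uses vanishing margins and a coherence condition for zero-sum games. Mine uses neither, but it does relate the solutions of different games. Zero-sum games could not reveal it, because on that class the three axioms can be met in probabilities.\footnote{Fix an order of integration, as in \citet{HS1972}, and return the saddle points of $\Pi(\mu,\nu)\coloneqq\nu(b\mapsto\mu(u_1(\cdot,b)))$. The axioms are checked as in Proposition~\ref{prop:wheel}. For existence, let $v$ be the infimum over finite lotteries $\nu$ of $\sup_au_1(a,\nu)$. The minimax theorem for finitely many columns and weak-* compactness give $\mu^*$ with $\mu^*(u_1(\cdot,b))\geq v$ for all $b$. Any cluster point $\nu^*$ of a minimizing sequence has $\Pi(\mu,\nu^*)\leq v$ for all $\mu$.} The axioms are those of \citet{BB2024}, as is the technique of cloning and averaging until an unplayed action becomes dominant. \citet{B2026} treats correlated strategies in finite games. Survival of redraws is in the spirit of the invariance requirement of \citet{KM1986}. The last step of Proposition~\ref{prop:eval}, which passes from undominated mixtures to an equilibrium in beliefs, parallels finite-game arguments of \citet{We2020} and \citet{BB2026}.

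On the positive side, the benchmark is \citet{KPS2026}, who allow arbitrary player sets; see also \citet{S2005}. Their equilibrium is a joint probability on action profiles. It is selected game by game and tested against constant deviations. It carries more information than its marginals, and Theorem~\ref{thm:no} speaks only to the marginals. On a wheel, by contrast, the joint probability is fixed in advance, every strategy profile has a payoff, and an equilibrium withstands every alternative strategy. That last feature is what lets a player replace infinitely many dominated actions at once, each by its own dominating lottery. It also makes the equilibria of a two-player zero-sum game saddle points, so that they share a value.

Modeling mixed strategies as random variables goes back to \citet{A1964}, who requires them to be measurable. Several of my tools are borrowed as well.\footnote{Turning a fixed-point problem into an imitation game is a known device; see \citet{MT2005} and \citet{Ba2016}. In Lemma~\ref{lem:lln}, Step 1 adapts the approachability argument of \citet{Bl1956}, and Step 2 is a Hilbert-space version of the small-slice arguments that go back to \citet{L1963}. Lemma~\ref{lem:family} is the classical construction of an independent family of functions \citep{EK1965}. Stationary distributions of deviations appear in the existence proof for correlated equilibrium of \citet{HS1989}, and \citet{C2024} use truncated chains like those of Lemma~\ref{lem:finite}. Those arguments yield correlated play; the fixed point in the weights is what yields independent play here.}

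The wheel has limits. It is built with the axiom of choice, it depends on a bound on the size of the action sets, and I do not claim that the axioms determine it. It also matters that each player spins only once. If players could spin a wheel any finite number of times, the game in which the larger integer wins would again have no equilibrium.\footnote{Let a win pay $1$, a loss $-1$, and a tie $0$. At any profile, some player's payoff is at most zero. She can run her opponent's strategy twice on her own spins and name one more than the larger result. Under every finite lottery, and hence in the limit, she wins with probability at least $2/3$.} Within those limits, the properties that characterize Nash equilibrium in finite games can be kept in bounded infinite ones, provided that a strategy is not identified with its law.

\end{document}
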